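\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Lz}{\mathsf{L}_{z}}
\newcommand{\Rz}{\mathsf{R}_{z}}
\newcommand{\Lb}{\bar{\mathsf{L}}}
\newcommand{\Rb}{\bar{\mathsf{R}}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Epen}{\mathsf{E}_{\mathrm{pen}}}
\newcommand{\Econ}{\mathsf{E}_{\mathrm{con}}}
\newcommand{\Df}{\mathsf{D}_{f}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Statistical Inequivalence of $f$-Divergence Constraints and Penalties in Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization with an $f$-divergence penalty and with an $f$-divergence constraint are known to share their solutions on each fixed dataset. The extent to which this equivalence carries over to the resulting learning algorithms is determined, for losses in $[0,1]$ and optimally tuned parameters. For every strictly convex and differentiable $f$, exactly one of two alternatives holds, and an explicit growth condition decides which. Either the two excess risks always agree up to a constant factor and a vanishing term, or, at every sample size $n$, each can be arbitrarily close to one while the other is arbitrarily close to zero. The relative entropy, its reverse, and the Jeffreys, Jensen-Shannon, Hellinger and Pearson divergences fall under the second alternative. For the power divergence of order $\alpha$, the largest difference between the two risks is $1$ if $\alpha\geq0$ and $\Theta(\sqrt{\log n/n})$ if $\alpha<0$. For the Gibbs algorithm with a uniform reference measure on $M\leq e^n$ models, it is $\Theta(\sqrt{\log M/n})$ for large $M$.
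\end{abstract}

\section{Introduction}
Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) selects a probability measure on the models by minimizing the expected empirical risk plus $\lambda$ times an $f$-divergence~\cite{csiszar} from a reference measure. Its solution is described in~\cite{teboulle,alquier,daunas24}. The case of the relative entropy yields the Gibbs algorithm, which is studied in~\cite{aminian,perlaza}.

Daunas, Esnaola, Perlaza and Aminian proved that the ERM-$f$DR solution also minimizes the expected empirical risk among the measures whose divergence is at most a suitable level $\eta$~\cite[Theorem~1]{source}; see also~\cite{daunas26}. They then obtained an exact expression for its generalization error~\cite[Theorem~6]{source}. However, the level $\eta$ that matches $\lambda$ depends on the dataset, whereas the generalization error is an average over datasets. Fixing $\lambda$ and fixing $\eta$ therefore define two different families of algorithms. This raises the question of whether the equivalence can be strengthened to a statistical one, at least in the weak sense that the best members of the two families have similar test risks.

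Penalties and constraints are known as Tikhonov and Ivanov regularization, respectively. Their relation on a fixed dataset is studied in~\cite{lorenz,oneto}, and the dependence of such correspondences on the data is emphasized in~\cite{haltmeier}. The closest statistical comparisons concern Gaussian denoising. In the low-noise limit, Oymak and Hassibi~\cite{oymak} relate the risk of the optimally tuned penalized estimator to that of the constrained one. Building on this, it is observed in~\cite[Section~5.2]{guntuboyina} that ideally tuned constrained trend filtering outperforms, in that limit, every penalized version with a deterministic parameter. These comparisons favor the constraint. For $f$-divergences, the results below show that either formulation can fail completely where the other succeeds, and they identify all the functions $f$ for which this happens.

The constructions use two known devices. The first is to oppose a good model to bad models that happen to fit the dataset, as in the lower bounds for Bayesian and PAC-Bayesian rules in~\cite{grunwald,zhu}. The second is the concentration of the partition function of the random energy model at high temperature~\cite{derrida}. Here, the bad models confine good performance to a window of parameters. The location of the window depends on the dataset when measured by one of $\lambda$ and $\eta$, but not when measured by the other.

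The contributions are organized as follows. Section~\ref{SecProblem} defines the tuned excess risks. Section~\ref{SecDich} presents a necessary and sufficient condition on $f$ for them to be comparable. Section~\ref{SecRates} determines the order of their largest difference for power divergences, and for the Gibbs algorithm with a uniform reference measure.

\section{Preliminaries}
Given a finite set $\mathcal{M}$, let $\triangle(\mathcal{M})$ be the set of probability measures on it, and let $Q\in\triangle(\mathcal{M})$ have full support. The \emph{density} of $P\in\triangle(\mathcal{M})$ is $\frac{\mathrm{d}P}{\mathrm{d}Q}$. Logarithms are natural.

\begin{definition}[$f$-divergence~\cite{csiszar}]
For a convex function $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$, extended to zero by its possibly infinite limit,
\begin{equation}
\Df(P\|Q)\triangleq\int f\Big(\frac{\mathrm{d}P}{\mathrm{d}Q}\Big)\,\mathrm{d}Q .
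\end{equation}
\end{definition}

Suppose that $f$ is strictly convex and has a derivative $\dot f$. Adding a multiple of $x-1$ to $f$ does not change $\Df$. Hence, $f$ is normalized throughout so that
\begin{equation}
\dot f(\infty)\triangleq\lim_{x\to\infty}\dot f(x)\in\{0,\infty\}.
\end{equation}
Let $\varphi:(-\infty,\dot f(\infty))\to[0,\infty)$ be the inverse of $\dot f$, extended by zero to the left of the range of $\dot f$. Let also
\begin{equation}\label{EqH}
H(s)\triangleq f(\varphi(-s)),\qquad s>0 .
\end{equation}
The function $H$ is nondecreasing and tends to $f(0)$ at infinity.

\section{Problem Formulation}\label{SecProblem}
A model $\theta\in\mathcal{M}$ assigns the label $h(\theta,x)$ to a pattern $x$, and incurs the loss $\ell(h(\theta,x),y)$ on a data point $(x,y)$. Its \emph{empirical risk} $\Lz(\theta)$ is its average loss on a dataset $z$ of $n$ data points. Its \emph{population risk} $\Lb(\theta)$ is its expected loss on a data point drawn from a probability measure $\mu$. Let $\Rz(P)=\int\Lz\,\mathrm{d}P$ and $\Rb(P)=\int\Lb\,\mathrm{d}P$. The \emph{excess risk} of $P$ is
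\begin{equation}
\Ex(P)\triangleq\Rb(P)-\min_{\theta\in\mathcal{M}}\Lb(\theta).
\end{equation}
The tuple $(\mathcal{M},Q,h,\ell,\mu)$ is called a \emph{learning problem}. The following assumptions are in force throughout:
\begin{itemize}
\item[$(a)$] $f$ is strictly convex and differentiable;
\item[$(b)$] $\mathcal{M}$ is finite and $Q$ has full support; and
\item[$(c)$] $\ell$ takes values in $[0,1]$, and the random dataset $Z$ consists of $n$ independent draws from $\mu$.
\end{itemize}
Any table of losses in $[0,1]$ is obtained by letting $y=0$ and $\ell(\hat y,y)=|\hat y-y|$. Examples are therefore specified directly by their losses.

The two optimization problems considered in~\cite{source} are
\begin{align}
&\min_{P\in\triangle(\mathcal{M})}\ \Rz(P)+\lambda\,\Df(P\|Q),\label{EqPen}\\
&\min_{P\in\triangle(\mathcal{M})}\ \Rz(P)\quad\text{s.t.}\quad\Df(P\|Q)\leq\eta.\label{EqCon}
\end{align}
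Their solutions are denoted by $P_z^{\lambda}$ and $\tilde P_z^{\eta}$, respectively. If~\eqref{EqCon} has several solutions, any measurable choice is allowed.

\begin{definition}[Tuned Excess Risks]
The tuned excess risks of the penalized and the constrained algorithms are
\begin{equation}
\Epen\triangleq\inf_{\lambda>0}\mathbb{E}\big[\Ex(P_Z^{\lambda})\big],\quad
\Econ\triangleq\inf_{\eta\geq0}\mathbb{E}\big[\Ex(\tilde P_Z^{\eta})\big].
\end{equation}
\end{definition}

Both quantities lie in $[0,1]$. The parameters may depend on $n$ and on the whole learning problem, including $\mu$, but not on the training dataset. Since the expected test risk is the expected training risk plus the generalization error, two algorithms with different excess risks differ in at least one of these terms.

\section{Characterization of the Statistical Equivalence}\label{SecDich}
The comparison between $\Epen$ and $\Econ$ is governed by the following property.

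\begin{definition}[Barrier]\label{DefBarrier}
The function $f$ is a \emph{barrier} if both of the following hold, with $H$ in~\eqref{EqH}:
\begin{itemize}
\item[(B1)] $\dot f(\infty)=0$, and $\limsup_{x\to\infty}\dot f(Rx)/\dot f(x)<1$ for some $R>1$;
\item[(B2)] $f(0)=\infty$, and $\liminf_{s\to\infty}H(Rs)/H(s)>1$ for some $R>1$.
\end{itemize}
\end{definition}

Roughly, the slope of a barrier converges at a polynomial rate at infinity, and its value diverges at least polynomially at zero. Conditions of this kind are known as positive decrease and positive increase~\cite{bingham}. The following theorem shows that without them the two formulations can be as far apart as the range of the loss permits.

\begin{theorem}\label{ThSep}
Assume that $f$ is not a barrier. For all $n\geq1$ and all $\epsilon>0$, there exists a learning problem in which
\begin{equation}
\Econ\leq\epsilon\quad\text{and}\quad\Epen\geq1-\epsilon,
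\end{equation}
and there exists another one in which
\begin{equation}
\Epen\leq\epsilon\quad\text{and}\quad\Econ\geq1-\epsilon.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppSep}.
\end{IEEEproof}

In these problems, every member of the losing family with expected training risk at most $\epsilon$ has a generalization error of at least $1-2\epsilon$. In particular, the training risk and generalization error of a constrained algorithm cannot in general be approximated jointly by those of any algorithm with a fixed $\lambda$, which is the setting of~\cite[Theorem~6]{source}.

Theorem~\ref{ThSep} covers all six strictly convex examples in~\cite{daunas26}. The relative entropy and the Jensen-Shannon, Hellinger and Pearson divergences have $f(0)<\infty$. The Jeffreys divergence has $\dot f(\infty)=\infty$. The reverse relative entropy has $H(s)=\log s$, which violates (B2). On the other hand, the Neyman divergence, for which $f(x)=1/x-1$ and $H(s)=\sqrt s-1$, is generated by a barrier.

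\begin{theorem}\label{ThEq}
Assume that $f$ is a barrier. There exist positive reals $C$ and $c$, depending only on $f$, such that for all $n\geq1$ and all learning problems,
\begin{equation}
\Epen\leq C(\Econ+n^{-c}),\quad\Econ\leq C(\Epen+n^{-c}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppEq}.
\end{IEEEproof}

The constants do not depend on the number of models or on $Q$, so Theorem~\ref{ThEq} also applies when empirical risks do not converge uniformly. Together, the two theorems yield the following characterization.

\begin{corollary}
The statements $\Epen\to0$ and $\Econ\to0$ are equivalent along every sequence of learning problems with $n\to\infty$ if and only if $f$ is a barrier. Otherwise, neither statement implies the other.
\end{corollary}

\section{Analysis of Power Divergences and the Gibbs Algorithm}\label{SecRates}
The power divergence of order $\alpha\notin\{0,1\}$ is generated by $f(x)=(x^\alpha-1)/(\alpha(\alpha-1))$. The orders $0$ and $1$ correspond to $-\log x$ and $x\log x$. Within this family, the multiplicative constant in Theorem~\ref{ThEq} can be removed, and the optimal additive term can be identified.

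\begin{theorem}\label{ThPower}
For the power divergence of order $\alpha$, let $\Delta_n$ be either $\sup(\Epen-\Econ)$ or $\sup(\Econ-\Epen)$, where the supremum is over all learning problems. If $\alpha\geq0$, then $\Delta_n=1$ for all $n$. If $\alpha<0$, there exist positive reals $c_\alpha$ and $C_\alpha$ such that for all sufficiently large $n$,
\begin{equation}
c_\alpha\sqrt{\frac{\log n}{n}}\leq\Delta_n\leq C_\alpha\sqrt{\frac{\log n}{n}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppPower}.
\end{IEEEproof}

The problems built for Theorem~\ref{ThSep} involve highly nonuniform reference measures and very small regularization factors. For the Gibbs algorithm, neither feature is needed. In the following theorem, $Q$ is uniform, and the separation occurs at regularization factors of order $1/\sqrt{n\log M}$.

\begin{theorem}\label{ThGibbs}
Let $f(x)=x\log x$ and let $Q$ be uniform on $M$ models. Then $\Epen$ and $\Econ$ are at most $\sqrt{\log M/(2n)}$. Conversely, there exists an absolute constant $c>0$ such that, for all $\epsilon>0$, all $M\geq M_0(\epsilon)$ and all $n\geq\log M$, some learning problem of this kind satisfies
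\begin{equation}
\Econ\leq\epsilon\sqrt{\frac{\log M}{n}}\quad\text{and}\quad\Epen\geq c\sqrt{\frac{\log M}{n}},
\end{equation}
and another one satisfies the same inequalities with $\Econ$ and $\Epen$ exchanged.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppGibbs}.
\end{IEEEproof}

Thus, the cost of using the wrong formulation, even with perfect tuning, can be of the same order as the worst-case excess risk of unregularized empirical risk minimization.

\section{Conclusions}
The equivalence between~\eqref{EqPen} and~\eqref{EqCon} extends to optimally tuned learning algorithms exactly when $f$ is a barrier. For every other strictly convex and differentiable $f$, it fails in both directions, at every sample size, and by the largest possible amount. Guarantees for a fixed regularization factor and for a fixed divergence level must then be established separately. The results concern parameters that do not depend on the training dataset. The optimal additive term has been determined for power divergences, while the exponent in Theorem~\ref{ThEq} is not claimed to be optimal for general barriers.

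\begin{thebibliography}{19}
\bibitem{csiszar} I.~Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp. 299--318, 1967.
\bibitem{teboulle} M.~Teboulle, ``Entropic proximal mappings with applications to nonlinear programming,'' \emph{Math. Oper. Res.}, vol.~17, no.~3, pp. 670--690, 1992.
\bibitem{alquier} P.~Alquier, ``Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions,'' in \emph{Proc. ICML}, 2021, pp. 207--218.
\bibitem{daunas24} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Equivalence of empirical risk minimization to regularization on the family of $f$-divergences,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{aminian} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in \emph{Proc. NeurIPS}, 2021, pp. 8106--8118.
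\bibitem{perlaza} S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, pp. 5122--5161, 2024.
\bibitem{source} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and G.~Aminian, ``Generalization error of $f$-divergence stabilized algorithms via duality,'' arXiv:2502.14544, 2025.
\bibitem{daunas26} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Empirical risk minimization with $f$-divergence regularization,'' arXiv:2601.13191, 2026.
\bibitem{lorenz} D.~Lorenz and N.~Worliczek, ``Necessary conditions for variational regularization schemes,'' \emph{Inverse Problems}, vol.~29, 2013.
\bibitem{oneto} L.~Oneto, S.~Ridella, and D.~Anguita, ``Tikhonov, Ivanov and Morozov regularization for support vector machine learning,'' \emph{Machine Learning}, vol.~103, 2016.
\bibitem{haltmeier} M.~Haltmeier, H.~Li, and A.~Munk, ``A variational view on statistical multiscale estimation,'' arXiv:2106.05828, 2021.
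\bibitem{oymak} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.
\bibitem{guntuboyina} A.~Guntuboyina, D.~Lieu, S.~Chatterjee, and B.~Sen, ``Adaptive risk bounds in univariate total variation denoising and trend filtering,'' arXiv:1702.05113, 2017.
\bibitem{grunwald} P.~Gr\"unwald and J.~Langford, ``Suboptimal behavior of Bayes and MDL in classification under misspecification,'' \emph{Machine Learning}, vol.~66, 2007.
\bibitem{zhu} X.~Zhu, M.~I. Ohannessian, and N.~Srebro, ``Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification,'' arXiv:2603.22644, 2026.
\bibitem{derrida} B.~Derrida, ``Random-energy model: An exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, vol.~24, 1981.
\bibitem{bingham} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
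\bibitem{kulpa} W.~Kulpa, ``The Poincar\'e-Miranda theorem,'' \emph{Amer. Math. Monthly}, vol.~104, no.~6, pp. 545--550, 1997.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp. 148--188.
\end{thebibliography}

\onecolumn
\appendices

\section{Preliminaries}
Two classical results are used. The \emph{Poincar\'e-Miranda theorem}~\cite{kulpa} states that a continuous map from a box in $\mathbb{R}^J$ to $\mathbb{R}^J$ has a zero if, for each $j$, its $j$-th coordinate is nonpositive on one of the two faces orthogonal to the $j$-th axis and nonnegative on the other. \emph{McDiarmid's inequality}~\cite{mcdiarmid} states that a function of $n$ independent variables, which changes by at most $1/n$ when one variable changes, exceeds its mean by $t$ with probability at most $\exp(-2nt^2)$.

The proofs use the parameter $u=1/\lambda$. For $u\geq0$, let $P_{z,u}$ minimize $u\Rz(P)+\Df(P\|Q)$, and let $D_z(u)=\Df(P_{z,u}\|Q)$. The first lemma collects standard facts, including a version of~\cite[Theorem~1]{source} that allows vanishing densities.

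\begin{lemma}\label{LemBasic}
For every dataset $z$, the following hold.
\begin{enumerate}
\item[(i)] The measure $P_{z,u}$ is unique and depends continuously on $(u,\Lz,Q)$. Its density is $\varphi(t-u\Lz(\theta))$, where $t$ is the unique real for which this function integrates to one.
\item[(ii)] As $u$ increases, $\Rz(P_{z,u})$ does not increase and $D_z(u)$ does not decrease. Moreover, $D_z(u)=D_z(u')$ only if $P_{z,u}=P_{z,u'}$.
\item[(iii)] If $\eta=D_z(u)$, then $P_{z,u}$ is the only solution to~\eqref{EqCon}. If $\eta$ is not a value of $D_z$, every solution is concentrated on the minimizers of $\Lz$.
\item[(iv)] If $f(0)=\infty$ and $\Lz$ is not constant, then $D_z$ is an increasing bijection of $[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
As a function of $t$, the integral in (i) is continuous, ranges from $0$ to $\infty$, and is strictly increasing where positive. This gives the existence, uniqueness and continuity of $t$. Optimality and uniqueness of the measure follow because $\varphi(\tau)$ is the only minimizer of $f(x)-\tau x$ over $x\geq0$.

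Let $u<u'$, and let $(R,D)$ and $(R',D')$ be the corresponding risks and divergences. Adding $uR+D\leq uR'+D'$ and $u'R'+D'\leq u'R+D$ gives $R'\leq R$. The first inequality then gives $D\leq D'$, strictly if the measures differ. This proves (ii).

If $\eta=D_z(u)$, every feasible $P\neq P_{z,u}$ satisfies $u\Rz(P)+\eta>u\Rz(P_{z,u})+\eta$. If $\eta$ is not a value of $D_z$, all the measures $P_{z,u}$ are feasible, since $D_z$ is continuous and $D_z(0)=0$. Moreover, $\Rz(P_{z,u})\to\min\Lz$ as $u\to\infty$, since $\Rz(P_{z,u})\leq\Rz(P)+\Df(P\|Q)/u$ for every $P$ with full support. This proves (iii).

In (iv), the density $p$ is positive and $\dot f(p(\theta))-\dot f(p(\theta'))=u(\Lz(\theta')-\Lz(\theta))$. Hence, distinct values of $u$ give distinct measures. The density of a model that does not minimize $\Lz$ tends to zero, so $D_z(u)\to\infty$.
\end{IEEEproof}

Letting $u\to0$ and $\eta=0$ shows that $\Epen$ and $\Econ$ are both at most $\Ex(Q)$.

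Let $F_z:(0,1)\to[0,1]$ be the quantile function of $\Lz$ under $Q$, and let $\bar F=\mathbb{E}[F_Z]$. Integrals of functions of $\Lz$ with respect to $Q$ are Lebesgue integrals of the same functions of $F_z$. Throughout the appendices,
\[
\delta\triangleq4\sqrt{\log n/n}.
\]

\begin{lemma}\label{LemConc}
For $n\geq2$, there exists a set $\cT$ of datasets, of probability at least $1-\delta$, such that for all $z\in\cT$,
\[
\sup|F_z-\bar F|\leq\delta\qquad\text{and}\qquad Q(|\Lz-\Lb|>\delta)\leq n^{-2}.
\]
\end{lemma}
\begin{IEEEproof}
Replacing one data point changes $\Lz$, and hence $F_z$, by at most $1/n$ everywhere. The nonempty sets $I_k=\{k/n\leq\bar F<(k+1)/n\}$ partition $(0,1)$ into at most $n+1$ intervals. Since $F_z$ is nondecreasing, monotone convergence shows that $\sup_{I_k}F_Z$ and $\inf_{I_k}F_Z$ have means in $[k/n,(k+1)/n]$. By McDiarmid's inequality with $t=\delta/2\geq1/n$, the first claim fails with probability at most $2(n+1)n^{-8}$. For each $\theta$, the same inequality gives $\Pr(|\mathsf{L}_Z(\theta)-\Lb(\theta)|>\delta)\leq2n^{-32}$. By Markov's inequality, the second claim fails with probability at most $2n^{-30}$. The sum of the two bounds is less than $\delta$.
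\end{IEEEproof}

Let $G_z=F_z-\min\Lz$ and $\bar G=\bar F-\bar F(0^+)$. Since $\bar F(0^+)=\mathbb{E}[\min\mathsf{L}_Z]$ and $\int\bar F=\Rb(Q)$,
\begin{equation}\label{EqGfacts}
\bar F(0^+)\leq\min\Lb,\qquad\Ex(Q)\leq\int\bar G,\qquad\text{and}\qquad|G_z-\bar G|\leq2\delta\ \text{ for all }z\in\cT.
\end{equation}

\section{Proofs of Section~\ref{SecDich}}
\subsection{Proof of Theorem~\ref{ThSep}}\label{AppSep}
\begin{IEEEproof}
Fix $\epsilon\in(0,1/20)$. The theorem is proved with $10\epsilon$ in place of $\epsilon$. The first part of the proof describes a family of learning problems. The second reduces the theorem to two properties of their parameters. The third shows that each property can be achieved.

\emph{First part: the construction.}
Let the patterns be uniform on $\{1,\ldots,N\}$, and let $S_1,\ldots,S_J$ be the subsets of size $n$. A dataset has \emph{type} $j$ if its patterns are the elements of $S_j$. Choose $N$ so that $n/N\leq\epsilon$, $J\geq1/\epsilon$, and $Z$ has a type with probability at least $1-\epsilon$. For a dataset of type $j$, write $P_{j,u}$ and $D_j$ for $P_{z,u}$ and $D_z$.

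The \emph{offset} of a model is its empirical risk minus $\epsilon$. Its \emph{level} is the argument of $\varphi$ in its density. The word \emph{mass} refers to $Q$, and the word \emph{weight} refers to $P_{j,u}$. Let $\rho=\epsilon/(2n)$. A model is \emph{attached to $S_j$ with offset $o$}, where $|o|\leq\rho$, if its loss is $\epsilon+o$ on $S_j$ and $1$ elsewhere.

A \emph{triple} consists of reals $y_1>1$, $y_2>y_1/\epsilon$ and $y_3>y_2/\epsilon$. It determines $q_i=\epsilon/y_i$, $T_i=\dot f(y_i)$ and $T_i'=\dot f(y_i/\epsilon)$, which satisfy $T_1<T_1'<T_2<T_2'<T_3<T_3'$. It also determines
\begin{equation}\label{EqK}
a_1=T_2'-T_1,\qquad a_3=T_3-T_2',\qquad K=\max\Big\{\frac{T_2'-T_1}{T_2-T_1'},\frac{T_3'-T_2}{T_3-T_2'}\Big\}>1 .
\end{equation}
For each $j$, a triple and a large real $u_j$ are chosen below, and the following models are created:
\begin{itemize}
\item a \emph{good} model $g_j$ of mass $q_2$, with loss $\epsilon$ on $S_j$ and $2\epsilon$ elsewhere;
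\item two \emph{guards} attached to $S_j$, with masses $q_1$ and $q_3$ and offsets $a_1/u_j$ and $-a_3/u_j$;
\item a \emph{mask} attached to $S_j$, with offset $\rho$ and mass $\epsilon^{-1}\sum_iQ(g_i)$;
\item in Cases 3 and 4 below only, a \emph{ballast} attached to $S_j$.
\end{itemize}
By taking the triples large, the total mass of the good models, guards and masks is made at most $\epsilon$, and smaller if required. The ballasts will also have total mass at most $\epsilon$. The remaining mass is given to the \emph{bulk}, which is a single model with constant loss $1$, except in Case~2. Good models have population risk at most $2\epsilon$. All other models have population risk at least $1-4\epsilon$.

Consider a dataset of type $j$. The model $g_j$ and its two guards form the \emph{core}. All models other than the core and the ballast of $S_j$ form the \emph{background}. Every $S_i$ with $i\neq j$ misses a point of $S_j$, so all background offsets lie in $[\rho,1]$. In particular, the density of each $g_i$ with $i\neq j$ is at most that of the mask of $S_j$. Hence, these good models have total weight at most $\epsilon$, for every $u$.

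A model of mass $q_i$ always has level at most $T_i'$, and its weight is $\epsilon$ at level $T_i$. If $t$ is the level of $g_j$ and $v=u/u_j$, the guards have levels $t-va_1$ and $t+va_3$. Thus, $t\geq T_2$ forces $va_1\geq T_2-T_1'$ and $va_3\leq T_3'-T_2$. That is,
\begin{equation}\label{EqWindow}
P_{j,u}(g_j)\geq\epsilon\quad\text{only if}\quad u\in\mathcal{W}_j\triangleq[u_j/K,Ku_j].
\end{equation}
At $u=u_j$, the bound $t\leq T_2'$ shows that each guard has weight at most $\epsilon$. The background has weight at most $\varphi(T_2'-u\rho)$, which tends to zero as $u\to\infty$. The ballast will have weight at most $\epsilon$. Hence, for large $u_j$,
\begin{equation}\label{EqCenter}
P_{j,u_j}(g_j)\geq1-4\epsilon .
\end{equation}

\emph{Second part: the reduction.}
It suffices to choose the parameters once for each of the following properties.
\begin{itemize}
\item[(I)] The windows $\mathcal{W}_j$ are pairwise disjoint, and there exists $\eta$ such that, for each $j$, $\eta=D_j(u)$ for some $u$ with $P_{j,u}(g_j)\geq1-4\epsilon$.
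\item[(II)] The reals $u_j$ are all equal, and the intervals $D_j(\mathcal{W}_j)$ are pairwise disjoint.
\end{itemize}
Under (I), Lemma~\ref{LemBasic}(iii) gives $\Econ\leq\epsilon+4\epsilon+2\epsilon$. Each $u$ belongs to at most one window. Thus, with probability at least $1-2\epsilon$, the good models have total weight at most $2\epsilon$. It follows that $\Epen\geq(1-2\epsilon)^2(1-4\epsilon)-2\epsilon\geq1-10\epsilon$.

Under (II), inequality~\eqref{EqCenter} gives $\Epen\leq7\epsilon$. Each $\eta$ belongs to at most one interval $D_j(\mathcal{W}_j)$. For every other type, the solution to~\eqref{EqCon} is either $P_{j,u}$ with $u\notin\mathcal{W}_j$, or is concentrated on minimizers of the empirical risk. These minimizers have negative offsets, so they are not good. Hence, $\Econ\geq1-10\epsilon$.

\emph{Third part: the choice of parameters.}
Consider the condition
\begin{equation}\label{EqFlat}
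\liminf_{x\to\infty}\big|\dot f(Rx)/\dot f(x)-1\big|=0\quad\text{for all }R>1.
\end{equation}
Since $f$ is not a barrier, one of the four cases below holds.

\textbf{Case 1:} $f(0)<\infty$.
Fix the triples, let $u=vu_j$, and let all $u_j$ tend to infinity. The background densities tend to zero. Uniformly for $v$ in compact subsets of $(0,\infty)$, the core densities therefore converge to
\[
(p_1,p_2,p_3)=\big(\varphi(t-va_1),\varphi(t),\varphi(t+va_3)\big),\qquad\text{where }t\text{ solves }\textstyle\sum_iq_ip_i=1,
\]
and $D_j(vu_j)$ converges to $\Xi(v)=(1-\sum_iq_i)f(0)+\sum_iq_if(p_i)$.

For (I), use the same triple for all $j$, and let $u_j=K^{3j}U$, so that the windows are disjoint. At $v=1$, it holds that $q_2p_2\geq1-2\epsilon$. Choose $v_-<1<v_+$ such that $q_2p_2\geq1-3\epsilon$ on $[v_-,v_+]$. The vector $(p_i)$ is the unique minimizer of $v(a_1q_1p_1-a_3q_3p_3)+\sum_iq_if(p_i)$ subject to $\sum_iq_ip_i=1$. On $[v_-,v_+]$ it determines $v$, because $\dot f(p_3)-\dot f(p_2)=va_3$. The argument for Lemma~\ref{LemBasic}(ii) then gives $\Xi(v_-)<\Xi(1)<\Xi(v_+)$. For large $U$, the intermediate value theorem yields (I) with $\eta=\Xi(1)$.

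For (II), let $k(m)=f(0)+m(f(1/m)-f(0))$, which is strictly decreasing in $m$ by strict convexity. Jensen's inequality gives $\Xi(v)\geq k(q_1+q_2+q_3)$. A convex function on a simplex is maximized at a vertex, so $\Xi(v)\leq k(q_3)$. Choose the triples successively, so that $q_1+q_2+q_3$ for the index $j+1$ is smaller than $q_3$ for the index $j$. The ranges of the $J$ functions $\Xi$ then lie in disjoint closed intervals, and (II) holds when $u_j=U$ is large.

In the remaining cases, $f(0)=\infty$, so that $\varphi>0$ and $H(s)\to\infty$. The same triple is used for all $j$. Let $R=\max\{3,K^{3J+1}\}$, restrict $u$ and all $u_j$ to $[U/R,RU]$, and let $U$ grow. The core has weight at least $1/2$, so its largest level satisfies $t+R^2a_3\geq\dot f(1/2)$. Since also $t\leq T_2'$, the following holds uniformly in the remaining parameters:
\begin{equation}\label{EqContrib}
\text{the core contributes }O(1)\text{ to }D_j(u),\text{ and a background model }\theta\text{ with offset }o\text{ contributes }Q(\theta)H(uo+O(1)).
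\end{equation}

\textbf{Case 2:} (B2) and~\eqref{EqFlat} hold.
Choose $y_1,y_2,y_3$ along a sequence on which $\dot f(y/\epsilon)/\dot f(y)\to1$. Since $\dot f$ tends to $0$ or to $\infty$, they can be taken so far apart that $|T_{i+1}-T_i|\geq\frac12\max\{|T_i|,|T_{i+1}|\}$. By~\eqref{EqK}, there are thus arbitrarily large triples with $K$ arbitrarily close to one.

Choose $\sigma:\{1,\ldots,N\}\to[(1-\epsilon)e^{-\epsilon},1-\epsilon]$ such that its averages $\sigma_j$ over the sets $S_j$ are distinct. Let $\zeta=\min_{i\neq j}|\log(\sigma_i/\sigma_j)|\leq\epsilon$. The bulk consists of $I$ models of equal mass, with losses $\epsilon+\sigma(x)e^{-3\epsilon i/I}\in[1-4\epsilon,1]$ for $i=1,\ldots,I$. Let
\[
w(s)=H(e^s)\qquad\text{and}\qquad W(s)=\frac1{3\epsilon}\int_{s-3\epsilon}^sw .
\]
By (B2), some multiple $A$ of $\epsilon$ satisfies $w(s+A)\geq2w(s)$ for all large $s$. The inequality $f(x)\leq\dot f(x)(x-1)$ gives $w(s)\leq e^s$. Hence, $w(s+A+1)\leq e^{2(A+1)}w(s)$ for arbitrarily large $s$. For such an $s$, the function $w$ increases by at least $\epsilon w(s)/A$ over some interval $[s_0-\epsilon,s_0]\subseteq[s,s+A]$. Consequently, there exist a constant $c>0$ and arbitrarily large $s_0$ such that
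\begin{equation}\label{EqSlope}
W'\geq c\,\Gamma\ \text{ on }[s_0,s_0+2\epsilon],\qquad\text{where }\Gamma=w(s_0+1).
\end{equation}
Let $U=e^{s_0}$, and let $m$ be the mass outside the bulk. Suppose that $s=\log(u\sigma_j)\in[s_0,s_0+2\epsilon]$. Then $U\leq u\leq e^{1/4}U$, so for large $s_0$ all the values of $H$ in~\eqref{EqContrib} lie in $[0,\Gamma]$. For the $i$-th bulk model, this value lies between $w(s-3\epsilon(i+1)/I)$ and $w(s-3\epsilon(i-1)/I)$. Comparing the resulting Riemann sum with $W(s)$ yields
\begin{equation}\label{EqApprox}
|D_j(u)-W(\log(u\sigma_j))|\leq(2/I+m)\Gamma+O(1)<c\,\zeta\Gamma/8 .
\end{equation}
The last inequality is obtained by choosing first $I$ large, then a triple with $m$ small and $\log K\leq\zeta/8$, and finally $s_0$ large.

For (I), let $\eta=W(s_0+\epsilon)$, and let each $u_j$ range over the interval $|\log(u_j\sigma_j)-s_0-\epsilon|\leq\zeta/8$. By~\eqref{EqSlope} and~\eqref{EqApprox}, $D_j(u_j)-\eta$ is negative at the left endpoint and positive at the right one, whatever the other $u_i$ are. The Poincar\'e-Miranda theorem gives a choice with $D_j(u_j)=\eta$ for all $j$. The set $\log\mathcal{W}_j$ lies within $\zeta/4$ of $s_0+\epsilon-\log\sigma_j$, so the windows are disjoint.

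For (II), let $u_j=e^{s_0+3\epsilon/2}/(1-\epsilon)$ for all $j$. Then $s_j=\log(u_j\sigma_j)\in[s_0+\epsilon/2,s_0+3\epsilon/2]$. By~\eqref{EqSlope} and~\eqref{EqApprox}, $D_j(\mathcal{W}_j)\subseteq[W(s_j-\zeta/4),W(s_j+\zeta/4)]$, and these intervals are disjoint.

\textbf{Case 3:} $f(0)=\infty$ and (B2) fails.
The ballast of $S_j$ has mass $m_j\in(0,\epsilon/J]$ and offset $R(T_2'-\dot f(1))/U$. Its level is at most $\dot f(1)$, so its weight is at most $\epsilon$. Its level is also bounded below, so it contributes $O(1)$ to $D_j(u)$. As (B2) fails, $U$ can be sent to infinity along a sequence on which $H(2RU)/H(\rho U/(2R))\to1$. By~\eqref{EqContrib}, uniformly in the parameters,
\begin{equation}\label{EqCase3}
D_j(u)/H(U)=1-q_1-q_2-q_3-m_j+o(1).
\end{equation}
This case is completed together with the next one.

\textbf{Case 4:} (B2) holds and~\eqref{EqFlat} fails.
Here $\dot f(\infty)=\infty$, since otherwise (B1) would hold. Let $B=4R^2$. The failure of~\eqref{EqFlat} gives a constant $C\geq1$ such that $\varphi(B\tau)\leq C\varphi(\tau)$ for all large $\tau$. Let $\tau_i=B^i$, $x_i=\varphi(\tau_i)$ and $b_i=f(x_i)/(\tau_ix_i)$, where only large $i$ are considered. Convexity gives $\tau_{i-1}(x_i-x_{i-1})\leq f(x_i)\leq\tau_ix_i$. Hence,
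\[
(1-x_{i-1}/x_i)/B\leq b_i\leq1 ,
\]
and $\sum_ib_i=\infty$ because $x_i\to\infty$. Let $\mathcal{I}=\{i:b_{i+1}\leq2b_i\}$. The indices outside $\mathcal{I}$ account for at most half of any partial sum, plus $1/2$. Thus, $\sum_{i\in\mathcal{I}}b_i=\infty$.

On the other hand, with $s_i=\tau_{i+1}/\rho$, convexity gives $H(s_i)-H(s_{i-1})\leq s_i(\varphi(-s_{i-1})-\varphi(-s_i))$. Hence, $\sum_i(H(s_i)-H(s_{i-1}))/s_i<\infty$. Since $s_i$ grows geometrically, $\sum_iH(s_i)/\tau_i<\infty$. Therefore, $H(s_i)=o(b_i\tau_i)$ along a subsequence of $\mathcal{I}$.

Along this subsequence, let $U=2R\tau_i/\rho$. The ballast of $S_j$ has offset $-\rho$ and mass $m_j\epsilon/x_{i+1}$, where $m_j\in(0,1]$. Its level is at most $T_2'+\rho RU\leq\tau_{i+1}$, so its weight is at most $\epsilon$. Its level is also at least $\tau_i$ for large $i$. Let $\Gamma=\epsilon f(x_i)/x_{i+1}\geq\epsilon b_i\tau_i/C$. By~\eqref{EqContrib} and $2RU=s_i$, the core and the background contribute $o(\Gamma)$. Since $f(x_{i+1})\leq2BCf(x_i)$ for $i\in\mathcal{I}$, uniformly in the parameters,
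\begin{equation}\label{EqCase4}
m_j-o(1)\leq D_j(u)/\Gamma\leq2BC\,m_j+o(1).
\end{equation}

In Cases 3 and 4, by~\eqref{EqCase3} and~\eqref{EqCase4}, there exist admissible values $m^{(1)},\ldots,m^{(J)}$, a large $U$, and disjoint closed intervals $\mathcal{J}_1,\ldots,\mathcal{J}_J$ with the following property. If $m_j=m^{(l)}$, then $D_j(u)\in\mathcal{J}_l$ for all $u\in[U/R,RU]$, whatever the other parameters are. Choosing $u_j=U$ and $m_j=m^{(j)}$ gives (II). For (I), let $u_j=K^{3j}U$, take $\eta$ between $\mathcal{J}_1$ and $\mathcal{J}_2$, and let each $m_j$ range between $m^{(1)}$ and $m^{(2)}$. The Poincar\'e-Miranda theorem gives a choice with $D_j(u_j)=\eta$ for all $j$, which completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ThEq}}\label{AppEq}
\begin{IEEEproof}
The proof shows that, on the set $\cT$ of Lemma~\ref{LemConc}, a level $\eta$ determines $u$ up to a constant factor, unless $Q$ itself is competitive. The letter $C$ denotes constants that depend only on $f$. It suffices to treat large $n$.

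Rescale $f$ so that $\dot f(1)=-1$, and let $\psi(s)=\varphi(-s)$. Then $\psi$ is a decreasing bijection of $(0,\infty)$, with $\psi(1)=1$ and $H(1)=0$. By convexity, for $s<s'$,
\begin{equation}\label{EqHpsi}
s(\psi(s)-\psi(s'))\leq H(s')-H(s)\leq s'(\psi(s)-\psi(s')).
\end{equation}
Iterating (B2) gives $\gamma\in(0,1]$ such that
\begin{equation}\label{EqGrowth}
H(as)\geq a^\gamma H(s)/C\qquad\text{for all }s\geq2\text{ and }a\geq1 .
\end{equation}
Fix $K\geq8$ such that $H(Ks/8)\geq2H(s)$ for all $s\geq2$.

\emph{First part: changing $u$ by a constant factor.}
For all $s>0$, it holds that $\psi(s)\leq C\psi(2s)$. For small $s$ this follows by iterating (B1), and on compact sets it follows from continuity. For $s\geq1$, inequality~\eqref{EqHpsi} gives
\[
s(\psi(s)-\psi(2s))\leq H(2s)\leq H(2Ks)-H(2s)\leq2Ks\,\psi(2s).
\]
In quantile coordinates, the density of $P_{z,u}$ is $\psi(u(w+G_z))$, with $w=w_z(u)>0$. The largest density is at least one, so $uw\leq1$. Normalization forces $w$ to decrease with $u$. Hence, if $u\leq u'\leq Ku$, the density of $P_{z,u}$ is at most $\psi(u'(w_z(u')+G_z)/K)$, which is at most $C$ times the density of $P_{z,u'}$. Since the excess risk is the integral of a nonnegative function,
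\begin{equation}\label{EqDom}
\Ex(P_{z,u})\leq C\,\Ex(P_{z,u'})\qquad\text{for }u\leq u'\leq Ku .
\end{equation}

Let $m=\delta^{\gamma/8}$ and $g=\bar G(1-m)$. If $g\leq\delta^{1/2}$, then~\eqref{EqGfacts} gives $\Ex(Q)\leq\delta^{1/2}+m$, and the theorem follows. Assume from now on that $g>\delta^{1/2}\geq32\delta$, and let $u_0=8/g$. For $z\in\cT$, it holds that $G_z\geq g/2$ on $[1-m,1)$ and $G_z\leq2g$ elsewhere. If $u\leq Ku_0$, the density is thus at least $\psi(1+16K)$ outside a set of measure $m$. Therefore,
\begin{equation}\label{EqHot}
\Ex(Q)\leq C\,\Ex(P_{z,u})+m\qquad\text{for }z\in\cT\text{ and }u\leq Ku_0 .
\end{equation}

\emph{Second part: comparing datasets.}
This part establishes that
\begin{equation}\label{EqCross}
D_{z'}(Ku)>D_z(u)\qquad\text{for all }z,z'\in\cT\text{ and }u\geq u_0 .
\end{equation}
Let $w=w_z(u)$ and $w'=w_{z'}(Ku)$. Consider the functions $s=u(w+G_z)$ and $s'=Ku(w'+G_{z'})$ on $(0,1)$, and the reals $s_*=Ku(w-w')/(K-1)$ and $r=8\delta u$. Then $|s_*|\leq2$, and~\eqref{EqGfacts} gives
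\begin{equation}\label{EqAffine}
|(s'-s_*)-K(s-s_*)|\leq Kr/2 .
\end{equation}
Let $\Phi=H+s_*\psi$. Both densities integrate to one, so $D_{z'}(Ku)-D_z(u)=\int(\Phi(s')-\Phi(s))$. The derivative of $f(x)+s_*x$ at $x=\psi(a)$ is $s_*-a$. Hence, $\Phi$ decreases to the left of $s_*$ and increases to its right.

Where $|s-s_*|\geq r$, inequality~\eqref{EqAffine} gives $(s'-s_*)/(s-s_*)\geq K/2$, so the integrand is nonnegative. On $[1-m,1)$, it holds that $s\geq ug/2\geq4$ and $s-s_*\geq s/2\geq r$. Thus, $s'\geq Ks/4-2\geq Ks/8$ on this interval. By~\eqref{EqHpsi}, the integrand there is at least $(H(s')-H(s))/2\geq H(ug/2)/2$.

Where $|s-s_*|<r$, it holds that $|s'-s_*|\leq2Kr$, so the integrand is at least $-2Kr|\psi(s')-\psi(s)|$. Because $f(x)\geq-x$, it is also at least $-3\psi(s')-2\psi(s)-H(2+r)$. Altogether,
\begin{equation}
D_{z'}(Ku)-D_z(u)\geq\frac m2H(ug/2)-\min\{4Kr,\ 5+H(2+r)\}.
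\end{equation}
If $u\leq\delta^{-3/4}$, the minimum is at most $32K\delta^{1/4}$, while the first term is at least $\delta^{1/8}H(4)/2$. Otherwise, let $x=10\delta^{3/4}u\geq2+r$. The minimum is at most $CH(x)$. Since $ug/2\geq x\delta^{-1/4}/20$, inequality~\eqref{EqGrowth} shows that the first term is at least $\delta^{-\gamma/8}H(x)/C$. In both cases,~\eqref{EqCross} holds for large $n$.

\emph{Third part: matching the parameters.}
For $z\in\cT$, the function $\Lz$ is not constant. By Lemma~\ref{LemBasic}, $\tilde P_z^\eta=P_{z,u_z}$, where $u_z=D_z^{-1}(\eta)$.

Let $\eta$ be given. If $u_z\leq Ku_0$ for all $z\in\cT$, then~\eqref{EqHot} gives $\Ex(Q)\leq C\Ex(\tilde P_z^\eta)+m$ on $\cT$. Otherwise, let $u=\inf_{z\in\cT}u_z$. For every $z'\in\cT$ with $u_{z'}>Ku_0$, inequality~\eqref{EqCross} gives $\eta>D_z(u_{z'}/K)$ for all $z\in\cT$, so that $u\geq u_{z'}/K>u_0$. Hence, $u\leq u_z\leq Ku$ for all $z\in\cT$, and~\eqref{EqDom} gives $\Ex(P_{z,u})\leq C\Ex(\tilde P_z^\eta)$ on $\cT$.

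Let $u$ be given. If $u\leq Ku_0$, then~\eqref{EqHot} applies. Otherwise, let $\eta=\inf_{z'\in\cT}D_{z'}(u)$. By~\eqref{EqCross}, $u/K\leq u_z\leq u$ for all $z\in\cT$, and~\eqref{EqDom} gives $\Ex(\tilde P_z^\eta)\leq C\Ex(P_{z,u})$ on $\cT$.

Taking expectations yields $\Epen\leq C\Econ+m+\delta$ and $\Econ\leq C\Epen+m+\delta$. This completes the proof, with $c=\gamma/20$.
\end{IEEEproof}

\section{Proofs of Section~\ref{SecRates}}
\subsection{Proof of Theorem~\ref{ThPower}}\label{AppPower}
\begin{IEEEproof}
If $\alpha>0$, then $f(0)<\infty$; and if $\alpha=0$, then $H(s)=\log s$. In both cases, Theorem~\ref{ThSep} applies. Let $\alpha<0$ and let $n$ be large. Constants depend only on $\alpha$. Rescale $f$ to $f(x)=(x^\alpha-1)/|\alpha|$, and let $\kappa=1/(1-\alpha)\in(0,1)$ and $\gamma=1-\kappa$. In quantile coordinates, the density of $P_{z,u}$ is $(uy)^{-\kappa}$, where $y=w_z(u)+G_z$. Hence,
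\begin{equation}\label{EqPowerId}
u^\kappa=\int y^{-\kappa},\qquad A_z(u)\triangleq1+|\alpha|D_z(u)=u^\gamma\int y^\gamma,\qquad\Rz(P_{z,u})=\min\Lz-w_z(u)+u^{-\kappa}\int y^\gamma .
\end{equation}
Since $w_z$ is decreasing, a comparison of the densities gives
\begin{equation}\label{EqPowerDom}
\Ex(P_{z,u})\leq(u'/u)^\kappa\,\Ex(P_{z,u'})\qquad\text{for }u\leq u'.
\end{equation}

\emph{First part: the upper bound.}
If $\Lz$ is constant for some $z\in\cT$, then $\Ex(Q)\leq2\delta$ by~\eqref{EqGfacts}, and the bound follows. Otherwise, $\tilde P_z^\eta=P_{z,u_z}$ on $\cT$, with $u_z=D_z^{-1}(\eta)$. Define $\bar y=\bar G+3\delta$, and define the reals $\bar u$ and $Y$ by
\[
\bar u^\kappa=\int\bar y^{-\kappa},\qquad Y=\bar u^{-\kappa}\int\bar y^\gamma .
\]
Let $z\in\cT$. Since $G_z+\delta\leq\bar y\leq G_z+5\delta$, it holds that $\delta\leq w_z(\bar u)\leq5\delta$.

If $u\leq\bar u$, the ratio between the largest and the smallest density is at most $1+1/\delta\leq n$, so all densities are at most $n$. Lemma~\ref{LemConc} and Lemma~\ref{LemBasic}(ii) then give
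\begin{equation}\label{EqPowerHot}
|\Rb(P_{z,u})-\Rz(P_{z,u})|\leq2\delta\qquad\text{and}\qquad\Ex(P_{z,\bar u})\leq\Ex(P_{z,u})+4\delta\qquad\text{for }u\leq\bar u .
\end{equation}
If $u\geq\bar u$, then $|y-\bar y|\leq5\delta$, and thus $|y^\gamma-\bar y^\gamma|\leq5\delta\,\bar y^{-\kappa}$. From~\eqref{EqPowerId}, it follows that
\begin{equation}\label{EqPowerCold}
\big|A_z(u)/(u^\gamma\bar u^\kappa)-Y\big|\leq5\delta\ \text{ for }u\geq\bar u,\qquad\text{and}\qquad|\Rz(P_{z,\bar u})-\bar F(0^+)-Y|\leq11\delta .
\end{equation}
In particular, $\Ex(P_{z,\bar u})\leq Y+13\delta$ by~\eqref{EqGfacts}, and $\Epen\leq Y+14\delta$. Let $\xi=5\delta/Y$ and $u_z^+=\max\{u_z,\bar u\}$.

Consider first $\Epen-\Econ$. If $Y\leq10\delta$, it is at most $24\delta$, so assume that $\xi<1/2$. Given $\eta$, define $u_*$ by $u_*^\gamma\bar u^\kappa Y(1+\xi)=1+|\alpha|\eta$, and let $u=\max\{u_*,\bar u\}$. Since $A_z(u_z^+)\geq1+|\alpha|\eta$, with equality unless $u_z^+=\bar u$, inequality~\eqref{EqPowerCold} gives $u\leq u_z^+\leq(1+C\xi)u$. By~\eqref{EqPowerDom} and~\eqref{EqPowerHot},
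\[
\Ex(P_{z,u})\leq(1+C\xi)\big(\Ex(\tilde P_z^\eta)+4\delta\big)\qquad\text{for all }z\in\cT .
\]
Hence, $\Epen\leq(1+C\xi)\Econ+C\delta$. If $\Econ\leq\Epen$, then $\xi\Econ\leq3\xi Y=15\delta$. Thus, $\Epen-\Econ\leq C\delta$.

Consider now $\Econ-\Epen$. By~\eqref{EqPowerHot}, restricting the infimum in $\Epen$ to $u\geq\bar u$ costs at most $5\delta$. Given such a $u$, let $\eta=\inf_{z'\in\cT}D_{z'}(u)$, so that $u_z^+\leq u$. Let $V_z(\eta)$ be the optimal value of~\eqref{EqCon}. By Jensen's inequality, it equals the minimum of $\int F_z\,p$ over probability densities $p$ on $(0,1)$ with $\int f(p)\leq\eta$. Hence, $|V_z-V_{z'}|\leq2\delta$ for $z,z'\in\cT$. For each $\eta'>\eta$, some $z'\in\cT$ satisfies $D_{z'}(\bar u)\leq\eta'$, and therefore, by~\eqref{EqPowerCold},
\[
V_z(\eta')\leq\mathsf{R}_{z'}(P_{z',\bar u})+2\delta\leq\Rz(P_{z,\bar u})+24\delta .
\]
By continuity, the same bound holds for $V_z(\eta)$. Applying~\eqref{EqPowerHot} when $u_z<\bar u$ gives, for all $z\in\cT$,
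\[
\Ex(\tilde P_z^\eta)\leq\Ex(P_{z,u_z^+})+28\delta .
\]
If $Y\leq10\delta$, the choice $u=\bar u$ yields $\Econ\leq C\delta$. Otherwise, $A_z(u_z^+)\geq\inf_{z'\in\cT}A_{z'}(u)$ and~\eqref{EqPowerCold} give $u\leq(1+C\xi)u_z^+$. By~\eqref{EqPowerDom} and $\Epen\leq3Y$, it follows that $\Econ\leq(1+C\xi)\Epen+C\delta\leq\Epen+C'\delta$.

\emph{Second part: the lower bound.}
Let the patterns be uniform on $\{1,\ldots,N\}$, with $N=2n^4$. Define $S_1,\ldots,S_J$ and the types as in Appendix~\ref{AppSep}. Let $g=n^{-1/3}$ and let $q>0$ be small. The models are:
\begin{itemize}
\item a good model of mass $q$, with constant loss $1/2$;
\item for each $j$, a model $\theta_j$ of mass $q^2$, with loss $1/2-a_j$ on $S_j$ and $1$ elsewhere;
\item a bulk model with the remaining mass, and loss $1/2+g+(-1)^x/4$ on the pattern $x$.
\end{itemize}
Write the empirical risk of the bulk as $1/2+\sigma$, with $\sigma=g(1+X)$. Then $X$ is a scaled sum of $n$ independent signs, with standard deviation $s=n^{-1/6}/4$. A dataset is \emph{regular} if it has a type and $|X|\leq1/4$. This event has probability at least $1-2n^{-2}$, and $X$ is symmetric on it. For each regular type, a real $\pi_j\in(0,1)$ is chosen below, and $a_j$ is defined by $q(\sigma/a_j)^\kappa=1/\pi_j-1$. For the other types, $a_j=0$.

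Fix $n$ and a regular dataset of type $j$, and let $q\to0$. Let $\pi$ be the weight of the bulk under $P_{z,u}$. Uniformly in $u$,
\begin{equation}\label{EqLimits}
\pi=\min\{1,(u\sigma)^{-\kappa}\}+o(1),\qquad A_z(u)=\pi^\alpha(1+o(1)),\qquad P_{z,u}(\theta_j)=(1-\pi/\pi_j)_++o(1).
\end{equation}
To verify this, note that $y$ equals $w$, $w+a_j$ and $w+a_j+\sigma$ at $\theta_j$, the good model and the bulk, respectively. The other models have a larger empirical risk than the good model, so their total weight is at most $Jq$.

For the first claim, $\pi\leq(u\sigma)^{-\kappa}$ always holds, with asymptotic equality if $w\leq q$. If $w>q$, all densities are at most $(1+1/q)^\kappa$, so $\pi=1-o(1)$. For the second claim, every density is at least $\sigma^\kappa$ times that of the bulk, and the mass outside the bulk vanishes. For the third claim, the weight of the good model is
\[
(1+o(1))\,\pi q\big(1+\sigma/(w+a_j)\big)^\kappa\leq\pi/\pi_j-\pi+o(1),
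\]
with equality up to $o(1)$ if $w\leq\sqrt q\,a_j$. If $w>\sqrt q\,a_j$, the weight of $\theta_j$ is at most $q(1+q^{-1/2})=o(1)$, and the displayed inequality gives $\pi/\pi_j\geq1-o(1)$.

By~\eqref{EqLimits}, up to an error that is made smaller than $n^{-2}$ by the choice of $q$, the excess risk on a regular dataset is
\begin{equation}\label{EqTwoTerms}
g\pi+b\,(1-\pi/\pi_j)_+,\qquad b=(1-n/N)/2\geq1/4 .
\end{equation}
After reparametrizing $u$ and $\eta$ by a deterministic real $v>-1$, the value of $\pi$ in~\eqref{EqTwoTerms} is
\[
\min\Big\{1,\Big(\frac{1+v}{2(1+X)}\Big)^{\kappa}\Big\}\ \text{ for the penalty},\qquad\Big(\frac{1+v}2\Big)^{\kappa},\ v\leq1,\ \text{ for the constraint}.
\]
In the first problem, let $\pi_j=2^{-\kappa}$, which favors the constraint. In the second, let $\pi_j=(2(1+X))^{-\kappa}$, which favors the penalty. With $v=0$, the second term in~\eqref{EqTwoTerms} vanishes for the favored algorithm. Its expected excess risk is thus at most $2^{-\kappa}g+O(gs^2)=2^{-\kappa}g+O(n^{-2/3})$.

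Consider the other algorithm, and let $v_0=s\sqrt{\log n}/10$. If $v\geq v_0$, then by monotonicity in $v$ and Jensen's inequality, the first term in~\eqref{EqTwoTerms} contributes at least $2^{-\kappa}g(1+v_0)^\kappa(1-2n^{-2})$. This exceeds $2^{-\kappa}g$ by a constant multiple of $gv_0=\sqrt{\log n/n}/40$.

If $v<v_0$, then $\pi/\pi_j\leq(1-v_0)^\kappa\leq1-\kappa v_0$ whenever $X\geq3v_0$ in the first problem, and whenever $X\leq-3v_0$ in the second. By the Berry-Esseen theorem, these events have probability $n^{-0.045+o(1)}$. The second term in~\eqref{EqTwoTerms} then contributes at least $n^{-1/4}$ for large $n$, which is much larger than $g$. This completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ThGibbs}}\label{AppGibbs}
\begin{IEEEproof}
The training risk tends to $\min\Lz$ as $\lambda\to0$, and equals it for $\eta\geq\log M$. The upper bound follows from $\mathbb{E}[\min\mathsf{L}_Z]\leq\min\Lb$ and the sub-Gaussian maximal inequality $\mathbb{E}[\max(\Lb-\mathsf{L}_Z)]\leq\sqrt{\log M/(2n)}$.

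For the lower bound, let $d=\log M$. Asymptotic notation refers to $d\to\infty$ and is uniform in $n\geq d$. The losses below lie in $[-3,3]$. Mapping them affinely to $[0,1]$ rescales $\lambda$ and divides the excess risks by six.

\emph{First part: the construction.}
Let $U=\sqrt{nd}/10$, $r=Ud^{-9/20}$, $\omega=d^{1/20}$ and $\Lambda(u)=n\log\cosh(u/n)$. Note that $\Lambda''\leq1/n$ everywhere, and $\Lambda''\geq1/(2n)$ on $[0,2U]$. Let
\[
(u_1,u_2,k_1,k_2)=\begin{cases}(U,\ U(1+d^{-2/5}),\ 0,\ 0)&\text{in the first problem},\\(U,\ U,\ 0,\ d^{3/5})&\text{in the second problem}.\end{cases}
\]
A pattern consists of independent uniform signs $W_1$, $W_2$ and $(X_\theta)_{\theta\in\mathcal{M}}$. Bars denote averages over the dataset. The models are divided into good sets $\mathcal{G}_1,\mathcal{G}_2$ and bad sets $\mathcal{B}_1,\mathcal{B}_2$:
\begin{itemize}
\item the models in $\mathcal{G}_j$ have loss $W_j-k_j/U$, and their number is proportional to $e^{-k_j}$;
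\item a model $\theta\in\mathcal{B}_j$ has loss $W_j-k_j/U+\Lambda'(u_j)+X_\theta$, and the number of these models is proportional, with the same factor, to $\exp(-k_j+u_j\Lambda'(u_j)-\Lambda(u_j)-\omega)$.
\end{itemize}
Since $0\leq u\Lambda'(u)-\Lambda(u)\leq u^2/(2n)$, the four sizes are within a factor $e^{d/50}$ of each other. Each set thus has at least $e^{d/2}$ elements, and rounding changes the logarithms of the sizes by $o(1)$. In the first problem, the rounding is done so that $|\mathcal{G}_1|=|\mathcal{G}_2|$. Good models have excess risk at most $k_2/U=o(\sqrt{d/n})$. Bad models have excess risk between $\sqrt{d/n}/20$ and $\sqrt{d/n}$.

\emph{Second part: the Gibbs weights.}
The function $\Phi_j(u)=\log\big(P_{z,u}(\mathcal{B}_j)/P_{z,u}(\mathcal{G}_j)\big)$ is convex. For fixed $u\in[0,2U]$, the average of $e^{-u\bar X_\theta}$ over $\mathcal{B}_j$ has mean $e^{\Lambda(u)}$. Its variance divided by its squared mean is at most $e^{\Lambda(2u)}/|\mathcal{B}_j|\leq e^{0.08d-d/2}$. By Chebyshev's inequality, with probability $1-o(1)$,
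\[
\Phi_j(u)=\Lambda(u)-\Lambda(u_j)-\Lambda'(u_j)(u-u_j)-\omega+o(1)
\]
for both $j$ and all the points $u=u_i+lr$, with $i\in\{1,2\}$ and $l\in\{0,\pm1,\pm2\}$. At these points,
\begin{equation}\label{EqParab}
\frac{(u-u_j)^2}{4n}-\omega-1\leq\Phi_j(u)\leq\frac{(u-u_j)^2}{2n}-\omega+1 .
\end{equation}
By the central limit theorem, $U|\bar W_1-\bar W_2|\geq d^{2/5}$ with probability $1-o(1)$. Assume from now on that both events occur. Let $j$ be the \emph{winner}, that is, the index with the smaller $\bar W_j$, and let $i$ be the other index. Each index is the winner with probability $1/2-o(1)$.

Since $r^2/n=d^{1/10}/100$, inequality~\eqref{EqParab} and convexity give $\Phi_l(u)\geq\omega$ whenever $|u-u_l|\geq r$, for $l\in\{1,2\}$. They also give $\Phi_l(u)\to\infty$ as $u\to\infty$, so no good model minimizes the empirical risk. In the first problem, $P_{z,u}(\mathcal{G}_i)\leq P_{z,u}(\mathcal{G}_j)$ for all $u$. In the second, $u_i=u_j$. Hence, in both problems,
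\begin{equation}\label{EqGibbsOut}
P_{z,u}(\mathcal{G}_1\cup\mathcal{G}_2)\leq2e^{-\omega}\qquad\text{whenever }|u-u_j|\geq r .
\end{equation}
If $|u-u_j|\leq2r$, then~\eqref{EqParab} and convexity give $\Phi_i(u)\leq d^{1/5}$, while
\[
\log\frac{P_{z,u}(\mathcal{G}_i)}{P_{z,u}(\mathcal{G}_j)}=-u(\bar W_i-\bar W_j)+(k_i-k_j)\Big(\frac uU-1\Big)+o(1)\leq-\frac{d^{2/5}}2 .
\]
On this range, the smooth convex function $\Psi(u)=-\log P_{z,u}(\mathcal{G}_j)$ therefore equals $\log(1+e^{\Phi_j(u)}+o(1))$. Thus,
\begin{equation}\label{EqPsi}
\Psi(u_j)=o(1),\qquad\Psi(u_j\pm r)\geq\omega,\qquad0\leq\Psi\leq d^{1/10}\ \text{ on }[u_j-2r,u_j+2r].
\end{equation}
Since $\Lz$ is constant on $\mathcal{G}_j$, differentiating the log-partition function gives
\begin{equation}\label{EqDPsi}
D_z(u)=-\log Q(\mathcal{G}_j)+u\Psi'(u)-\Psi(u).
\end{equation}

\emph{Third part: the excess risks.}
In the first problem, $|u_1-u_2|>2r$. For each fixed $u$, inequality~\eqref{EqGibbsOut} thus applies with probability at least $1/2-o(1)$. Hence, $\Epen\geq(1/40-o(1))\sqrt{d/n}$. Let $\eta=-\log Q(\mathcal{G}_1)=-\log Q(\mathcal{G}_2)$. By~\eqref{EqPsi}, the minimum of $\Psi(u)/u$ over $[u_j-r,u_j+r]$ is attained at an interior point $u$, and $\Psi(u)\leq2\Psi(u_j)=o(1)$. At this point $u\Psi'(u)=\Psi(u)$, so~\eqref{EqDPsi} gives $D_z(u)=\eta$. Hence, $\tilde P_z^\eta(\mathcal{G}_j)=1-o(1)$, and $\Econ=o(\sqrt{d/n})$.

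In the second problem, the choice $u=U$ and~\eqref{EqPsi} give $\Epen=o(\sqrt{d/n})$. For $|u-U|\leq r$, convexity and~\eqref{EqPsi} give $|\Psi'(u)|\leq d^{1/10}/r$. By~\eqref{EqDPsi}, $D_z(u)=-\log Q(\mathcal{G}_j)+O(d^{11/20})$ on this range. The two possible values of $-\log Q(\mathcal{G}_j)$ differ by $d^{3/5}+o(1)$. Thus, for each fixed $\eta$, one of the two possible winners excludes $\eta=D_z(u)$ for all $|u-U|\leq r$. For that winner, Lemma~\ref{LemBasic}(iii) and~\eqref{EqGibbsOut} show that $\tilde P_z^\eta$ gives weight at most $2e^{-\omega}$ to the good models. Hence, $\Econ\geq(1/40-o(1))\sqrt{d/n}$, which completes the proof.
\end{IEEEproof}

\end{document}
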